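# Optimal Parallel Depth for Masked Diffusion Sampling with Partition Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition oracle tells a masked diffusion sampler which coordinates depend strongly on one another. Suppose its blocks have size at most $r$ and leave cross-block information $\mathcal D$. A recent theorem reaches KL error $O(\varepsilon_{\rm score}+\varepsilon)$ with parallel query depth $\widetilde O(r^2+r\mathcal D/\varepsilon)$. Under the same two assumptions, we show that the optimal depth is

$$\widetilde\Theta\Big(r^{3/4}+\sqrt{r\mathcal D/\varepsilon}+\mathcal D/\varepsilon\Big).$$

Our sampler synchronizes its blocks less often and uses speculative sampling inside each block. It obeys its depth bound on every run and needs the score to be accurate only on average. The lower bound covers every sampler with polynomially many queries, even when the score error is an arbitrarily small inverse polynomial.

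## 1 Introduction

A masked diffusion model saves time by filling many positions from one network evaluation, but this discards the dependence among those positions. For random unmasking, the resulting KL error is controlled by information-theoretic properties of the target (Li & Cai, 2025; Lavenant & Zanella, 2025; Chen et al., 2026). In particular, $\widetilde O(1+\mathcal D/\varepsilon)$ steps suffice when $\mathcal D$ is the effective total correlation (Dmitriev et al., 2026). Several queries per round can also be used to verify drafted tokens. With exact conditionals, this samples any law on $d$ coordinates in $\widetilde O(\sqrt d)$ expected rounds (Anari et al., 2025), improving the $\widetilde O(d^{2/3})$ bound of Anari et al. (2024).

Anonymous (2026) introduced sampling with a predicted partition, so that $\mathcal D$ counts only dependence between blocks. Their Theorem 1 requires steps of length at most $1/r$ and allows $r$ rounds per step. This gives depth $\widetilde O(r^2+r\mathcal D/\varepsilon)$ and leaves a question open:

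*What is the smallest depth that a partition of given quality can guarantee?*

We answer it up to logarithmic factors. Put

$$\Phi:=r^{3/4}+\sqrt{r\mathcal D/\varepsilon}+\mathcal D/\varepsilon .$$

1. **A speculative sampler for predicted partitions.** We give a block sampler with a fixed round budget of roughly the square root of the number of tokens it fills. Its KL error is at most a constant times the average prediction error, plus a negligible term (Algorithm 2 and Proposition 3).
2. **The same accuracy at smaller depth.** We obtain the three-term KL bound of Anonymous (2026) with steps as long as roughly $r^{-1/2}$ (Theorem 1). The resulting depth is $\widetilde O(\Phi)$ (Corollary 1). Unlike the $\sqrt d$ bound, it involves the dimension only through logarithms.
3. **A matching lower bound.** For all $r$, $\mathcal D$ and $\varepsilon$, depth $\widetilde\Omega(\Phi)$ is necessary (Theorem 2). The term $r^{3/4}$ is needed even when the blocks are known and exactly independent.

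## 2 Masked Diffusion Models and Partition Prediction

### 2.1 Masked diffusion models

**Notation.** Let $\mathcal V=[S]$ with $S\ge2$, and let $X\sim q$ on $\mathcal V^d$. A state is an element $x\in(\mathcal V\cup\{\mathtt{MASK}\})^d$, and $M(x)$ is its masked set. We write $x\odot_i a$ for $x$ with coordinate $i$ set to $a$, and $x\preceq y$ if $y$ agrees with every visible entry of $x$. We identify $X_R$ with the state that shows $X$ exactly on $R$. The law of $X_i$ given the visible entries of $x$ is $\pi_i(\cdot\mid x)$. Logarithms are natural, and $\lesssim$ hides universal constants.

**Masking and scores.** Give each coordinate an independent uniform clock $\omega_i\in(0,1)$, and put $R_u=\{i:\omega_i\le u\}$. The forward marginal $q_\tau$ is the law of $X_{R_u}$ at $u=e^{-\tau}$. The score is

$$s_\tau(x\odot_i a,x)=\pi_i(a\mid x)/(e^\tau-1).$$

An estimate $\widehat s_\tau$ is finite and nonnegative, with positive sum over $a$. Normalizing it gives a predictor $\widehat\pi_{\tau,i}(\cdot\mid x)$.

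**Cost.** Fix a grid $0=t_0<\dots<t_N=T$, and write

$$h_k=t_{k+1}-t_k,\qquad \tau_k=T-t_k,\qquad u_k=e^{-\tau_k},\qquad \Delta_k=u_{k+1}-u_k\le h_k.$$

A score query returns all estimated scores at one state and one grid time. The *depth* of a sampler is the largest number of adaptive rounds of queries on any run.

### 2.2 Assumptions: score estimation and partition prediction

Both assumptions are those of Anonymous (2026). Let $\mathfrak d(a,b)=b-a+a\log(a/b)$.

**Assumption 2.1 (Score entropy error).** We have $\sum_k h_k\mathcal L_{\rm SE}(\tau_k)\le\varepsilon_{\rm score}<\infty$, where

$$\mathcal L_{\rm SE}(\tau)=\mathbb E_{Z\sim q_\tau}\sum_{i\in M(Z)}\sum_{a}\mathfrak d\big(s_\tau(Z\odot_i a,Z),\widehat s_\tau(Z\odot_i a,Z)\big).$$

A partition oracle deterministically maps a time $t$, a state $x$ and the estimated score there to a partition $\widehat{\mathcal P}_t(x)$ of $M(x)$. Its cross-block information rate is

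$$\Gamma_{\rm part}(t)=\frac1{(e^{T-t}-1)^2}\,\mathbb E_{z\sim q_{T-t}}\sum_{(i,j)}I(X_i;X_j\mid z),$$

where the sum runs over ordered pairs of masked coordinates separated by $\widehat{\mathcal P}_t(z)$.

**Assumption 2.2 (Sound partition oracle).** For a measurable $r:[0,T)\to[d]$ and an integrable $\varepsilon_{\rm part}$:

1. Every block of $\widehat{\mathcal P}_t(x)$ has size at most $r(t)$.
2. $\Gamma_{\rm part}(t)\le\varepsilon_{\rm part}(t)$ for almost every $t$.
3. If $t\le t'$ and $x\preceq y$, every block of $\widehat{\mathcal P}_{t'}(y)$ lies in a block of $\widehat{\mathcal P}_t(x)$.

We write $r_k=r(t_k)$ and $\mathcal D_{\rm part}=\int_0^T\min\{1,T-t\}\,\varepsilon_{\rm part}(t)\,dt$.

## 3 Speculative Sampling with Partition Prediction

### 3.1 Algorithm

Fix $\delta\in(0,1)$, and set

$$L=6+\lceil4\log(dS/\delta)\rceil,\qquad\gamma=e^{-L},\qquad\widetilde\pi_{k,i}=(1-\gamma)\widehat\pi_{\tau_k,i}+\gamma/S .$$

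We call the partition oracle only at the fully masked state, and put $\mathcal C_k=\widehat{\mathcal P}_{t_k}(\mathtt{MASK}^d)$.

> **Algorithm 1: Parallel blocks with long steps**
>
> 1. Compute all $\mathcal C_k$ in one round. Draw the clocks, and fill $R_{u_0}$ with uniform tokens.
> 2. For $k=0,\dots,N-1$, let $z$ be the current state. Do the following for all $B\in\mathcal C_k$, independently and in parallel, and then merge the results.
>    - Put $K=\lceil\sqrt{|B|\Delta_k}\rceil$ and $m=8K+L$.
>    - List $A=B\cap(R_{u_{k+1}}\setminus R_{u_k})$ in clock order.
>    - Cut $(u_k,u_{k+1}]$ into $K$ equal intervals. This splits $A$ into *chunks* $A_1,\dots,A_K$.
>    - If $A\ne\varnothing$, fill it by Algorithm 2.

Each block call involves two laws on $\mathcal V^A$. The *sequential law* $P$ draws coordinate $i$ from $\widetilde\pi_{k,i}$ given $z$ and all earlier coordinates of $A$. The *draft law* $\nu$ conditions only on $z$ and earlier chunks, so it needs one query per chunk.

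We sample from $P$ in segments of variable length. Suppose a prefix has been committed and $l$ coordinates remain in the current chunk. For a word $w$ of length at most $l$, let $P(w)$ and $\nu(w)$ be the conditional probabilities of continuing with $w$. Put $\rho(w)=P(w)/\nu(w)$, and for $|w|<l$ define

$$J(w)=\sum_{a:\,\rho(wa)>8}\frac{P(wa)}{\nu(w)},\qquad W(w)=\sum_{w'\text{ prefix of }w}J(w').$$

Prefixes include the empty word and $w$ itself. A nonempty word $wa$ is *terminal* if

$$|wa|=l,\qquad\text{or}\qquad\rho(wa)>8,\qquad\text{or}\qquad W(w)>8 .$$

A *segment* is a terminal word with no terminal proper prefix.

> **Algorithm 2: Capped speculation within a block**
>
> 1. Toss a coin with heads probability $\gamma$. If it shows heads, or some chunk has more than $m$ elements, return a sample from $\nu$.
> 2. Repeat the following trial until $A$ is filled, at most $4000mL^2$ times.
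>    - Draw a draft $Y\sim\nu$ for the rest of the current chunk, and query all its proper prefixes in one round.
>    - Commit at most one segment. Each segment of the form $Y_{<j}a$ is chosen with probability $P(Y_{<j}a)/\big(16\,\nu(Y_{<j})\big)$.
> 3. Fill any remaining coordinates arbitrarily.

**Remark 1 (Earlier speculative samplers).** Drafting and verifying comes from speculative decoding (Leviathan et al., 2023). Sun et al. (2024) verify drafts using joint likelihood ratios. Anari et al. (2025) showed that sequence-level verification of a model's own marginals gives square-root depth. Algorithm 2 builds on these ideas. Its stopping rule and fallback supply what we need here: a fixed round budget, together with a KL bound linear in the average prediction error.

### 3.2 Theoretical guarantee of Algorithm 1

**Theorem 1 (Accuracy and complexity).** *Let Assumptions 2.1 and 2.2 hold, and suppose that for every $k$,*

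$$h_k\le\max\Big\{\frac1{r_k},\ \frac{\min\{1,\tau_k\}}{\sqrt{r_kL}}\Big\}.\tag{1}$$

*Then the output law of Algorithm 1 satisfies*

$$\mathrm{KL}(q\|p_{\rm alg})\lesssim de^{-T}\log S+\varepsilon_{\rm score}+\sum_{k=0}^{N-1}h_k\int_{t_k}^{t_{k+1}}\varepsilon_{\rm part}(t)\,dt+\delta.\tag{2}$$

*Every run uses at most $N$ partition queries and $N+O(dL^4)$ score queries. The depth is*

$$O\Big(L^3\sum_{k=0}^{N-1}\big(1+\sqrt{r_k\Delta_k}\big)\Big).\tag{3}$$

Theorem 1 of Anonymous (2026) assumes $r_kh_k\le1$. It gives (2) without $\delta$, using depth $\sum_kr_k$ and $N+d$ score queries. On those same grids, (3) is $O(L^3N)$ whatever the block sizes. Condition (1) also admits much coarser grids.

**Corollary 1.** *Let $\varepsilon\in(0,1)$ and $T=\log(4d\log S/\varepsilon)$. Suppose Assumption 2.2 holds with $r(t)\le r$ and $\mathcal D_{\rm part}\le\mathcal D$. There is an explicit grid with $N=\widetilde O(\sqrt r+\mathcal D/\varepsilon)$ such that, under Assumption 2.1, Algorithm 1 has depth $\widetilde O(\Phi)$ and*

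$$\mathrm{KL}(q\|p_{\rm alg})\lesssim\varepsilon_{\rm score}+\varepsilon.$$

*Here $\widetilde O$ hides powers of $\log(dS/\varepsilon)$.*

Up to logarithms, the guarantees compare as follows.

| Regime | Anonymous (2026) | Optimal depth |
|---|---|---|
| $\mathcal D/\varepsilon\le\sqrt r$ | $r^2$ | $r^{3/4}$ |
| $\sqrt r\le\mathcal D/\varepsilon\le r$ | $r^2$ | $\sqrt{r\mathcal D/\varepsilon}$ |
| $\mathcal D/\varepsilon\ge r$ | $r\mathcal D/\varepsilon$ | $\mathcal D/\varepsilon$ |

**Remark 2 (Merging blocks).** Monotone refinement enters only through Lemma 2(b). Theorem 1 therefore also holds for any state-independent partitions that are constant on each grid interval, even if blocks merge at grid points.

## 4 Hard Instances and a Matching Lower Bound

The symbols $L$, $K$ and $m$ are redefined for this section and Appendix D.

**Theorem 2 (Optimality).** *There are universal constants $c,C>0$ with the following property. Let $r,Q\ge1$ be integers, let $\mathcal D\ge0$ and $\varepsilon,\eta\in(0,1)$, and put*

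$$L=\Big\lceil C\log\frac{2Qr(1+\mathcal D)}{\varepsilon\eta}\Big\rceil .$$

*There are $d\le CLr(r+\mathcal D/\varepsilon)^3$, an alphabet with $\log S\le CL$, and a fixed partition of $[d]$ into blocks of size $r$, such that the following holds. Take any grid and any randomized sampler with at most $Q$ score queries and depth $\mathsf R$, where $\mathsf R+1\le c\,\Phi/L$. Then there are a target $q$ and a score estimate for which:*

- *Assumption 2.1 holds with $\varepsilon_{\rm score}\le\eta$;*
- *the fixed partition, restricted to masked coordinates, satisfies Assumption 2.2 with $\mathcal D_{\rm part}\le\int_0^T\varepsilon_{\rm part}\le\mathcal D$;*
- *$\mathrm{KL}(q\|p_{\rm alg})>\varepsilon$.*

The dimension depends only logarithmically on $Q$ and $1/\eta$, so both may be arbitrary polynomials in $d$.

Our targets depend on a random parameter $\theta$. We call certain states *valid*, let the predictor be uniform on all other states, and set $\widehat s_\tau=\widehat\pi/(e^\tau-1)$.

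Several ingredients are known. Anari et al. (2024) hide one code per round to prove an $\widetilde\Omega(d^{1/3})$ depth bound. Xun & Price (2026) and Chen & Wang (2026) use random codebooks and uninformative approximate scores to bound query counts. Kou & Wang (2026) use gated scores to bound depth for Gaussian diffusion. The constructions below must in addition meet prescribed budgets for block size and cross-block information.

### 4.1 Independent blocks

**Deletion trees.** Fix integers $K\ge0$ and $n_0\ge1$. For $1\le j\le K$, put

$$w=(K+1)L,\qquad n_j=n_0+2jw,\qquad a_j=\frac{K+1-j}{K+2-j},\qquad N_j=\lceil a_j^{\,w-n_j}\rceil .$$

A random tree $\mathcal T$ of depth $K$ stores at every node one list of symbols for each of $r$ positions. All lists at the root equal $[K+1]$. A node at depth $j-1$ has $N_j$ children. Each child independently deletes one uniformly chosen symbol from each of its parent's lists. A leaf thus spells a word. Let $Y$ be the word of a uniform leaf, and let $\mathcal T_{\le j}$ denote the tree down to depth $j$.

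A node is *consistent* with a partial word if its lists contain all the visible symbols. A partial word with $s$ visible symbols is *regular* if it has exactly one consistent node at every depth $j$ with $n_j\le s$.

For such an $s$, let $j(s)$ be the least $j$ with $s<n_j$, or $K$ if there is none. The *truncated predictor* is the law of $Y_i$ given the partial word and $\mathcal T_{\le j(s)}$. We take it to be uniform where it is undefined. It is also uniform when $s<n_0$.

**Construction.** Suppose $r/L$ exceeds a large constant. Put $b=4\lceil\sqrt{rL}\rceil$ and $G=\lfloor r/b\rfloor-1$. Let $K$ be the largest integer with $2K(K+1)L\le b/2$. Then $GK\gtrsim(r/L)^{3/4}$.

The target has $G$ independent blocks. Block $g$ is drawn from its own tree, with $n_0=gb$, and $\theta$ consists of these trees. A state is valid if every block is regular and the visible counts of any two blocks differ by at most $b/2$. On valid states we use the truncated predictors.

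**Proposition 1.** *If $\mathsf R+1\le GK$, then for some $\theta$ we have $\varepsilon_{\rm score}\le\eta$, $\Gamma_{\rm part}\equiv0$ and $\mathrm{TV}(q,p_{\rm alg})\ge0.9$.*

The exponent arises as follows. Each of about $r^{1/2}$ blocks has about $r^{1/4}$ levels to decode. The predictor is informative only when the blocks advance together, which forces the sampler to decode the blocks one after another.

### 4.2 Blocks coupled through codes

**Parameters.** Fix an integer $G$ with $\sqrt r\le G\le\mathcal D/\varepsilon$. There are $G$ *stages*. Put $v_g=\frac13+\frac g{3G}$ for $0\le g\le G$. Stage $g$ uses

$$n_0=\lceil rv_{g-1}\rceil,\qquad f_g(u)=\Pr(\mathrm{Bin}(r,u)\ge n_0).$$

We have $f_g'(u)=r\Pr(\mathrm{Bin}(r-1,u)=n_0-1)$ and $v_g-v_{g-1}\le1/\sqrt r$. Stirling's formula therefore gives universal $c_1,C_1>0$ such that

$$f_g'\ge c_1\sqrt r\ \text{ on }[v_{g-1},v_g],\qquad f_g'\le C_1\sqrt r\ \text{ on }[0,1],\tag{4}$$

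and such that every atom of $\mathrm{Bin}(r,u)$ is at most $C_1/\sqrt r$ for $u\in[\frac13,\frac23]$.

Put $\beta=c_1\sqrt r/(60G)$, and let $K\ge0$ be the largest integer with $C_1K(K+1)L\le\beta\sqrt r$. Then

$$K+1\gtrsim\max\big\{1,\sqrt{r/(GL)}\big\}.\tag{5}$$

With $\alpha_g=f_g(v_{g-1}+\frac1{12G})$, the binomial estimates give

$$\Pr\big(\mathrm{Bin}(r,v_g-\tfrac1{12G})\ge n_K\big)\ge\alpha_g+10\beta-2\beta=\alpha_g+8\beta.\tag{6}$$

For a large integer constant $C_2$, set

$$F=C_2LG^2,\qquad m=\lfloor\beta F\rfloor,\qquad k_g=\lceil\alpha_gF\rceil+m,\qquad\Lambda=LGm/8 .$$

Then $m\ge8$, $m^2/F\ge L$ and $k_g+4m\le F$.

**Construction.** Let $\mathbb F$ be the field with $4^L$ elements. Each stage has $F$ blocks of size $r$, so $d=GFr$. The parameter $\theta$ consists of independent objects of two kinds:

- for each stage $g$, a *code*, meaning a list of $|\mathbb F|^{k_g+1/2}$ independent uniform words in $\mathbb F^F$;
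- for each block $B$ and each $\kappa\in\mathbb F$, a deletion tree $\mathcal T^{B,\kappa}$ with the offset $n_0$ of its stage.

Under the law $q_\theta$, each stage independently picks a uniform codeword, whose entries are the *keys* $\kappa_B$ of its blocks. A token of block $B$ is a pair.

- Its first component is a share of $\kappa_B$ (Shamir, 1979). The block draws a uniform polynomial of degree below $n_0$ with constant term $\kappa_B$, and its positions hold the values at fixed distinct nonzero points. Any $n_0-1$ shares are uniform and independent of the key, and any $n_0$ shares determine the polynomial.
- Its second component is the corresponding symbol of a word drawn from $\mathcal T^{B,\kappa_B}$.

In an arbitrary state, a block is *exposed* if it has at least $n_0$ visible tokens, and *complete* if it has at least $n_K$. The polynomial and key of an exposed block are interpolated from its first $n_0$ visible shares. Let $J_g$ be the set of exposed blocks of stage $g$. The *density* of a state is its fraction of visible coordinates. A state is valid if it satisfies the following conditions for all $g$.

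- **(V1)** In each exposed block, the tree symbols are regular for the tree of the exposed key.
- **(V2)** If the density is at most $v_{g-1}$, then $|J_g|<k_g$.
- **(V3)** If the density exceeds $v_g$, then stage $g$ has at least $k_g+4m$ complete blocks, and some codeword matches all its exposed keys.

On a valid state, consider a block with $s$ visible tokens. We predict the two components of a masked token independently. The tree symbol uses the truncated predictor, with the exposed key when $s\ge n_0$. The share is interpolated if $s\ge n_0$. If $s=n_0-1$ and $|J_g|\ge k_g$, the share is computed from the key in a uniformly chosen matching codeword, provided one exists. In all other cases the share is uniform.

Finally, add a symbol $\star$ and take the target

$$q=(1-p)\,\delta_{\star^d}+p\,q_\theta,\qquad p=8\varepsilon/\Lambda .$$

States containing $\star$ count as invalid, and there the predictor returns $\delta_\star$. At the fully masked state it mixes $\delta_\star$ with the predictor above, using weights $1-p$ and $p$.

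**Proposition 2.** *There is a universal $C_3\ge1$ such that, if $\mathsf R+1\le G(K+1)/2$, then for some $\theta$,*

$$\varepsilon_{\rm score}\le\eta,\qquad\int_0^T\Gamma_{\rm part}(t)\,dt\le C_3G\varepsilon,\qquad\mathrm{KL}(q\|p_{\rm alg})>\varepsilon.$$

## 5 Conclusion and Future Work

In terms of block size, cross-block information and accuracy, the optimal depth under Assumptions 2.1 and 2.2 is $\widetilde\Theta(\Phi)$. We have not optimized constants or logarithms.

The lower bound has a specific scope. It chooses the dimension, and it uses scores that are very accurate on average but not exact. Its $\mathcal D$-dependent terms rely on KL error and a fixed round budget, whereas $r^{3/4}$ also holds in total variation. We do not determine the optimal rates for exact scores or for expected depth. State-dependent partitions that can merge also remain open.

## A Technical Lemmas

The first lemma permits long steps: advancing one block changes the law of the mask by only a constant factor, outside a rare event.

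**Lemma 1 (Mask comparison).** *Assume (1), and let $u_k\le s\le v\le u_{k+1}$. Let $\mathbb E_s$ average over subsets of a set of size $b\le r_k$, each element being included independently with probability $s$. If $0\le f\le f_{\max}$, then*

$$\mathbb E_vf\le e^3\,\mathbb E_sf+\gamma f_{\max}.$$

*Proof.* Assume $s<v$. If $r_kh_k\le1$, the likelihood ratio is at most $(v/s)^b\le e$.

Otherwise the second bound in (1) holds. Then $v-s\le1/\sqrt{r_kL}$, and

$$\zeta:=\frac{v-s}{s(1-s)}\le\frac{\Delta_k}{u_k(1-u_k)}=\frac{e^{h_k}-1}{1-e^{-\tau_k}}\le\frac{e\,h_k}{\min\{1,\tau_k\}}\le\frac e{\sqrt{r_kL}}.$$

By $\log(1+y)\le y$, a subset of size $n$ has log-likelihood ratio at most $\zeta(n-bs)$. Under parameter $v$, Hoeffding's inequality gives $n\le bv+\sqrt{r_kL/2}$ except with probability $\gamma$. On that event the log-likelihood ratio is at most $e/L+e/\sqrt2<3$. ∎

For a fixed partition $\mathcal C$ of $[d]$, define

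$$\Gamma_{\mathcal C}(u)=\sum_{(i,j)\text{ separated by }\mathcal C}\mathbb E\,I\big(X_i;X_j\mid X_{R_u\setminus\{i,j\}}\big).$$

The information is computed for a fixed set, and $\mathbb E$ averages over the clocks.

**Lemma 2 (The assumptions in terms of clocks).**

*(a) With $u=e^{-\tau}$, and both predictors evaluated at $X_{R_u\setminus\{i\}}$,*

$$\mathcal L_{\rm SE}(\tau)\ge u\sum_i\mathbb E\,\mathrm{KL}(\pi_i\|\widehat\pi_{\tau,i}).$$

*Equality holds if $\widehat s_\tau=\widehat\pi_\tau/(e^\tau-1)$.*

*(b) For $t\in[t_k,t_{k+1})$ and $u=e^{t-T}$, we have $\Gamma_{\rm part}(t)\ge u^2\Gamma_{\mathcal C_k}(u)$. Equality holds if the oracle restricts one fixed partition to the masked set.*

*Proof.* (a) We use the calculation in Anonymous (2026, Lemma 22). If $\lambda=u/(1-u)$ and $\widehat\lambda$ is the total estimated rate, then

$$\sum_a\mathfrak d\big(\lambda\pi_i(a),\widehat\lambda\widehat\pi_i(a)\big)=\mathfrak d(\lambda,\widehat\lambda)+\lambda\,\mathrm{KL}(\pi_i\|\widehat\pi_i).$$

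Coordinate $i$ is masked with probability $1-u$, independently of everything else.

(b) Since $\mathtt{MASK}^d\preceq z$ for every $z$, any masked pair separated by $\mathcal C_k$ is separated by $\widehat{\mathcal P}_t(z)$. A pair is masked with probability $(1-u)^2$, and $(1-u)^2/(e^{T-t}-1)^2=u^2$. ∎

We also use the following union bound. If each of $n$ successive trials succeeds with conditional probability at most $a$, then for every integer $z\ge1$,

$$\Pr(\text{at least }z\text{ successes})\le\binom nz a^z.\tag{7}$$

## B Full Proof of Theorem 1

Every probability assigned by $\widetilde\pi$ is at least $\gamma/S\ge e^{-2L}$.

In Sections B.1 and B.2 we fix one block call: the context $z$, the set $A$ of size $n\ge1$, and chunk sizes that are all at most $m$. The order of $A$ is then uniform and independent of $X$. Let $\mu$ be the true law of $X_A$ given $z$. For a given order, let $p$ be the output law of Algorithm 2.

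### B.1 Exactness of the speculative trials

Every $x\in\mathcal V^A$ splits uniquely into successive segments. Call a segment *early* if it ends before its chunk does. Call $x$ *bad* if it has more than $120mL^2$ early segments.

**Lemma 3.** *For every order, the trials are well defined. Moreover, $p(x)\ge\gamma\nu(x)$ for all $x$, and $p(x)\ge(1-\gamma)^2P(x)$ whenever $x$ is not bad.*

*Proof.* Let $Y_{\le j_*}$ be the segment that is a prefix of the draft. Every segment $Y_{<j}a$ has $j\le j_*$. Give it weight $P(Y_{<j}a)/\nu(Y_{<j})$.

For $j<j_*$, the word $Y_{\le j}$ is not terminal, so $j<l$ and $W(Y_{<j})\le8$. The segments at such a $j$ therefore have total weight $J(Y_{<j})$. These weights sum to $W(Y_{<j_*-1})\le8$, or to zero if $j_*=1$. The segments at $j_*$ have total weight at most $\rho(Y_{<j_*})\le8$. Hence the selection probabilities sum to at most one. They can be computed from the queried prefixes.

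A given segment $wa$ is committed with probability

$$\nu(w)\cdot\frac{P(wa)}{16\,\nu(w)}=\frac{P(wa)}{16}.$$

The segments form a complete prefix-free set. Thus every trial succeeds with probability exactly $1/16$, and a successful trial draws its segment from $P$.

If $x$ is not bad, it has at most $K+120mL^2\le121mL^2$ segments. Step 2 produces it with probability at least

$$P(x)\Pr\big(\mathrm{Bin}(4000mL^2,\tfrac1{16})\ge121mL^2\big)\ge(1-\gamma)P(x),$$

by the Chernoff bound. Accounting for the coin in Step 1 gives both claims. ∎

**Lemma 4.** *For every order, $\nu(\text{bad})\le e^{-81mL^2}$.*

*Proof.* Condition on the previous segments and continue under $\nu$. The segments with $\rho>8$ have total $\nu$-probability at most $1/8$. Also,

$$\mathbb E_\nu W(Y_{<j_*})=\sum_{w\text{ with no terminal prefix}}\nu(w)J(w)=\sum_{\text{segments }w'\text{ with }\rho(w')>8}P(w')\le1 .$$

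By Markov's inequality, $W(Y_{<j_*})>8$ has probability at most $1/8$. Each segment is therefore early with conditional probability at most $1/4$.

Put $z_0=120mL^2$. At most $K$ segments are not early, so a bad word has at least $z_0$ early segments among its first $K+z_0$. By (7), this has probability at most $2^{K+z_0}4^{-z_0}\le2^{-119mL^2}\le e^{-81mL^2}$. ∎

### B.2 Control of the block error by the prediction error

Expectations in this subsection are over the order and $X_A\sim\mu$. Define

$$\eta_{\rm seq}=\mathbb E\,\mathrm{KL}(\mu\|P),\qquad\eta_{\rm ch}=\mathbb E\sum_{i\in A}\mathrm{KL}(\mu_i\|\nu_i),\qquad\ell=\log\frac{\mu(X_A)}{\nu(X_A)}.$$

Here $\mu_i$ and $\nu_i$ are the true and predicted laws of $X_i$ given $z$ and the earlier chunks.

**Lemma 5.** *There is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\le3\eta_{\rm ch}$ such that $\ell\le40mL^2+\mathcal E$, except with probability at most $(n+2)\gamma$.*

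*Proof.* **Step 1: Exact marginals.** Let $\mathcal F_j$ record the first $j$ ordered chunks and their values. Put

$$Z_j=\log\frac{\mu(X_{A_j}\mid X_{A_1},\dots,X_{A_{j-1}})}{\prod_{i\in A_j}\mu_i(X_i)},\qquad\ell^*=\sum_jZ_j .$$

We first apply the batch-size argument of Li & Cai (2025), conditionally on $\mathcal F_j$. Let $H_t$ be the expected entropy of the $t$-th remaining coordinate given its predecessors. The remaining order is uniform, so $\log S\ge H_1\ge H_2\ge\dots\ge0$. A chunk occupying places $a,\dots,b$ contributes $\sum_{t=a}^b(H_a-H_t)\le m(H_a-H_b)$ in expectation. Telescoping gives

$$\mathbb E\Big[\sum_{j'>j}Z_{j'}\,\Big|\,\mathcal F_j\Big]\le m\log S .$$

Since $\mathbb E[e^{-Z_j}\mid\mathcal F_{j-1}]\le1$, the negative part of $Z_j$ has conditional mean at most one. Hence $Z_j'=\min\{(Z_j)_+,2mL\}$ satisfies

$$\mathbb E\Big[\sum_{j'>j}Z'_{j'}\,\Big|\,\mathcal F_j\Big]\le m\log S+K\le2mL .$$

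When the partial sums of $Z'_j$ first exceed a level $a\ge0$, they are at most $a+2mL$. Markov's inequality at that stopping time yields

$$\Pr\Big(\sum_jZ_j'>a+6mL\Big)\le\frac12\Pr\Big(\sum_jZ_j'>a\Big).$$

Iterating $2L$ times gives $\sum_jZ_j'\le12mL^2$, except with probability $\gamma$.

Except with probability $n\gamma$, every $\mu_i(X_i)$ is at least $\gamma/S$. In that case $Z_j\le2mL$, and so $Z_j\le Z_j'$, for all $j$. Thus $\ell^*\le12mL^2$, except with probability $(n+1)\gamma$.

**Step 2: Predicted marginals.** Define

$$y_i=1-\sqrt{\nu_i(X_i)/\mu_i(X_i)}<1,\qquad\phi_i=-2\log(1-y_i)-2y_i\ge0,$$

and $\beta_i=1-\sum_a\sqrt{\mu_i(a)\nu_i(a)}\ge0$. Under $X_i\sim\mu_i$,

$$\mathbb Ey_i=\beta_i,\qquad\mathbb Ey_i^2\le2\beta_i,\qquad\mathbb E\phi_i+2\beta_i=\mathrm{KL}(\mu_i\|\nu_i).$$

Since $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb Ee^{y_i}\le e^{3\beta_i}$.

Put $\xi=\sum_i(y_i-3\beta_i)-\ell^*$. For every order,

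$$\mathbb E_\mu e^\xi=\sum_{x\in\operatorname{supp}\mu}\ \prod_i\mu_i(x_i)\,e^{y_i-3\beta_i}\le1,$$

as one sees by summing out the chunks from last to first. Therefore $\xi\le L$, except with probability $\gamma$. Finally,

$$\ell=\ell^*+\sum_i(2y_i+\phi_i)=3\ell^*+2\xi+\mathcal E,\qquad\text{where }\ \mathcal E=\sum_i(6\beta_i+\phi_i).$$

We have $\mathbb E\mathcal E\le3\eta_{\rm ch}$ and $36mL^2+2L\le40mL^2$. ∎

**Proposition 3 (Block error).** *We have $\mathbb E\,\mathrm{KL}(\mu\|p)\le\eta_{\rm seq}+12\eta_{\rm ch}+O(n^2L\gamma)$.*

*Proof.* Lemma 3 and the inequality $\log(P/\mu)\le L+\gamma P/\mu$ give, on the support of $\mu$,

$$\log\frac\mu p\le\log\frac\mu P+4\gamma+\gamma\frac P\mu+(\ell+2L)\mathbf 1_{\rm bad}.$$

The first three terms have total mean at most $\eta_{\rm seq}+5\gamma$.

By Lemma 4, the event that $X_A$ is bad and $\ell\le80mL^2$ has probability at most $e^{80mL^2}e^{-81mL^2}\le\gamma$. We always have $\ell+2L\le4nL$. This event and the exceptional event of Lemma 5 therefore contribute $O(n^2L\gamma)$.

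On the rest of the bad event, $80mL^2<\ell\le40mL^2+\mathcal E$. Hence $\ell+2L\le2\ell\le4\mathcal E$, which contributes at most $12\eta_{\rm ch}$. ∎

### B.3 Proof of Theorem 1

**Complexity.** A block call uses at most $K+4000mL^2=O(KL^3)$ rounds. Together with the initial round, this gives (3).

Each trial makes at most $m$ queries, so a call makes $O(K^2L^4)=O((1+|B|\Delta_k)L^4)$ queries. There are at most $d$ calls, and $\sum_{k,B}|B|\Delta_k\le d$. The partitions need $N$ further score queries.

**Decomposition.** Write $A_{k,B}$ for the set filled by block $B$ in step $k$. Let $\mu_{k,B}$ and $p_{k,B}$ be its true and algorithmic laws given $X_{R_{u_k}}$. Convexity over the clocks and the chain rule give $\mathrm{KL}(q\|p_{\rm alg})\le E_0+E_1+E_2$, where

$$E_0=\mathbb E|R_{u_0}|\log S=de^{-T}\log S,\qquad E_1=\sum_{k,B}\mathbb E\,\mathrm{KL}(\mu_{k,B}\|p_{k,B}),$$

$$E_2=\sum_k\mathbb E\Big[\sum_BH(X_{A_{k,B}}\mid X_{R_{u_k}})-H(X_{R_{u_{k+1}}}\mid X_{R_{u_k}})\Big].$$

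Within step $k$, let $R^i(v,s)\subseteq[d]\setminus\{i\}$ be a random set with independent memberships. Coordinates in the block of $i$ have probability $v$, and all others have probability $s$. Note that (1) implies $h_k\le1$, so $e^{h_k}-1\le2h_k$.

**Control of $E_1$.** A chunk size is binomial with mean $\bar n\le K\le m/8$. It exceeds $m$ with probability at most $(e\bar n/(m+1))^{m+1}\le\bar n\gamma$. The means sum to at most $d$, and $\mathrm{KL}(\mu\|\nu)\le2|A|L$. Calls with an oversized chunk thus contribute at most $2d^2L\gamma$.

For the other calls we use Proposition 3. Both $\eta_{\rm seq}$ and $\eta_{\rm ch}$ are expected sums over $i\in A$ of terms $\mathrm{KL}(\pi_i\|\widetilde\pi_{k,i})\in[0,2L]$. These terms are nonnegative, so we may drop the restriction on chunk sizes.

Given $\omega_i\in(u_k,u_{k+1}]$, the visible set in such a term is distributed as $R^i(v,u_k)$. Here $v=\omega_i$ for $\eta_{\rm seq}$, and $v$ is the left endpoint of the subinterval containing $\omega_i$ for $\eta_{\rm ch}$. Apply Lemma 1, the bound $\mathrm{KL}(\pi\|\widetilde\pi)\le\mathrm{KL}(\pi\|\widehat\pi)+2\gamma$, and Lemma 2(a). This gives

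$$E_1\le13e^3\sum_k\frac{\Delta_k}{u_k}\mathcal L_{\rm SE}(\tau_k)+O(d^2L\gamma)\le26e^3\varepsilon_{\rm score}+O(d^2L\gamma).$$

**Control of $E_2$.** Put $g_i(v,s)=\mathbb E\,H(X_i\mid X_{R^i(v,s)})$. Expanding all entropies in clock order shows that the $k$-th term of $E_2$ equals

$$\sum_i\int_{u_k}^{u_{k+1}}\big[g_i(v,u_k)-g_i(v,v)\big]\,dv .$$

The expectation defining $g_i$ is affine in each inclusion probability. Therefore

$$-\partial_sg_i(v,s)=\sum_{j\text{ outside the block of }i}\mathbb E\,I\big(X_i;X_j\mid X_{R^i(v,s)\setminus\{j\}}\big).$$

For $u_k\le s\le v$, Lemma 1 bounds the sum of these derivatives over $i$ by $e^3\Gamma_{\mathcal C_k}(s)+d^2L\gamma$. Substitute $s=e^{t-T}$, and use Lemma 2(b) together with $u_{k+1}/s-1\le2h_k$. We obtain

$$\begin{aligned}E_2&\le e^3\sum_k\int_{u_k}^{u_{k+1}}(u_{k+1}-s)\,\Gamma_{\mathcal C_k}(s)\,ds+d^2L\gamma\\&\le2e^3\sum_kh_k\int_{t_k}^{t_{k+1}}\varepsilon_{\rm part}(t)\,dt+d^2L\gamma .\end{aligned}$$

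Since $d^2L\gamma\le d^2\sqrt\gamma\le\delta$, this proves (2). ∎

## C Proof of Corollary 1

Take $\delta=\varepsilon$, $\tau_*=\varepsilon/(dS)$ and $\kappa=1/\max\{\sqrt{rL},\mathcal D/\varepsilon\}\le\frac12$. Starting from $\tau_0=T$, set

$$\tau_{k+1}=\max\{\tau_*,\ \tau_k-\kappa\min\{1,\tau_k\}\}$$

until $\tau_*$ is reached. Then take one last step to zero. The last step satisfies $r_kh_k\le1$, and all others satisfy the second bound in (1). The number of steps is $N=O(\kappa^{-1}\log(dS/\varepsilon))$.

Since $\Gamma_{\rm part}\le d^2\log S$, we may truncate $\varepsilon_{\rm part}$ at that value. The last interval then contributes at most $\tau_*^2d^2\log S\le\varepsilon$ to (2). On every other interval $h_k\le2\kappa\min\{1,T-t\}$, so together they contribute at most $2\kappa\mathcal D\le2\varepsilon$. The initialization term is $\varepsilon/4$.

By Cauchy–Schwarz and $\sum_k\Delta_k\le1$, the depth (3) is $O(L^3(N+\sqrt{rN}))=\widetilde O(\Phi)$. ∎

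## D Proof of Theorem 2

We treat the sampler's output as one more query, made in round $\mathsf R+1$, and increase $Q$ by one. Dropping empty rounds, we may assume $\mathsf R+1\le Q$. When bounding probabilities over $\theta$, we condition on the sampler's random seed.

A quantity is *negligible* if its absolute value is at most $(dLQ)^{O(1)}2^{-L}$. We choose $C$ last. It is so large that each fixed power of $dLQ/(\varepsilon\eta)$ occurring below is at most $2^{L/4}$.

Suppose that, for every $i$ and $u$, the prediction error $\mathbb E\,\mathrm{KL}(\pi_i\|\widehat\pi_i)$ at $X_{R_u\setminus\{i\}}$ is negligible on average over $\theta$. Then Lemma 2(a), the bound $\sum_kh_ke^{-\tau_k}\le1$, and Markov's inequality give

$$\Pr_\theta\Big(\sum_kh_k\mathcal L_{\rm SE}(\tau_k)>\eta\Big)\le\frac15.\tag{8}$$

### D.1 Deletion trees

For $1\le j\le K$, say that a partial word *skips level $j$* if all of the following hold: it has at least $n_j$ visible symbols, it has exactly one consistent node at depth $j-1$, and it has some consistent node at depth $j$.

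**Lemma 6.** *Let $I$ be a fixed set of $s$ positions.*

1. *If $s\le n_j$, where $0\le j\le K$, then $I(Y_I;\mathcal T\mid\mathcal T_{\le j})\le Ke^{-L}$.*
2. *The truncated predictor has expected log loss at most $H(Y_i\mid Y_I,\mathcal T)+Ke^{-L}$.*
3. *$Y_I$ is regular, except with probability at most $2Ke^{-L}$.*
4. *Given $\mathcal T_{\le j-1}$, a fixed partial word skips level $j$ with probability at most $2e^{-L}$.*
5. *If a partial word does not skip level $j$, then $\mathcal T_{\le j}$ determines whether it is regular. If it is regular, it has fewer than $n_j$ visible symbols, and $\mathcal T_{\le j}$ determines its truncated predictor.*

*Proof.* Since $a_j^w\le e^{-L}$,

$$N_ja_j^s\ge e^L\ \text{ for }s\le n_{j-1},\qquad N_ja_j^s\le2e^{-L}\ \text{ for }s\ge n_j.\tag{9}$$

Part 1 is a soft-covering estimate (cf. Han & Verdú, 1993). Let $Z_j(y)$ count the depth-$j$ nodes consistent with $y$. By symmetry of the later deletions,

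$$\mu_j(y):=\Pr(Y_I=y\mid\mathcal T_{\le j})=\frac{Z_j(y)}{N_1\cdots N_j\,(K+1-j)^s}.$$

Given $\mathcal T_{\le j-1}$, we have $Z_j(y)\sim\mathrm{Bin}(Z_{j-1}(y)N_j,a_j^s)$. So wherever $\mu_{j-1}(y)>0$, the ratio $\mu_j(y)/\mu_{j-1}(y)$ has mean one and variance at most $1/(N_ja_j^s)$. Bounding KL by $\chi^2$ gives

$$I(Y_I;\mathcal T_{\le j}\mid\mathcal T_{\le j-1})\le1/(N_ja_j^s).$$

Summing over the deeper levels and using (9) proves part 1.

The excess loss in part 2 is $I(Y_i;\mathcal T\mid Y_I,\mathcal T_{\le j(s)})$. It vanishes if $j(s)=K$. Otherwise apply part 1 to $I\cup\{i\}$.

For part 3, consider the first depth $j$ with a second consistent node. That node is a sibling of the node on the sampled path. If $n_j\le s$, such a sibling exists with probability at most $N_ja_j^s\le2e^{-L}$.

Part 4 is the same union bound over the children of one node. Part 5 follows from the definitions, since a regular word with at least $n_j$ visible symbols skips level $j$. ∎

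### D.2 Proof of Proposition 1

**Accuracy.** Given $\theta$, the blocks are independent, so $\Gamma_{\rm part}=0$. By Hoeffding's inequality and Lemma 6(3), both $X_{R_u\setminus\{i\}}$ and $X$ are valid except with negligible probability. The uniform predictor has KL error at most $\log S$. Together with Lemma 6(2), this gives (8).

**Depth.** Order the $GK$ levels by block, and then by depth. After the queries of round $t$ are chosen, reveal the $t$-th level, say level $j$ of block $g$. We show by induction that the revealed levels determine all answers, until some query skips the level revealed in its round.

Consider a query that does not skip. Its counts are known, and Lemma 6(5) decides whether block $g$ is regular. If either test fails, the answer is uniform. Otherwise block $g$ has fewer than $n_j\le gb+b/2$ visible tokens, so every later block has fewer than $(g+1)b$. Later blocks are then automatically regular and have uniform predictors. Earlier trees are fully revealed, and Lemma 6(5) handles block $g$. This completes the induction.

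By Lemma 6(4), a skip occurs with probability at most $2Qe^{-L}$. A valid output in round $\mathsf R+1\le GK$ would be a skip. Thus the output is valid with negligible probability, whereas $X$ is invalid with negligible probability. Markov's inequality and (8) yield the required $\theta$. ∎

### D.3 Soundness of the coupled construction

Put $\lambda=\log|\mathbb F|$ and $\psi_g(z)=\min\{z,k_g+\frac12\}$. Let $H_g(s)$ be the entropy of $s$ symbols of a stage-$g$ tree word, given the tree. In this subsection $X\sim q_\theta$.

**Lemma 7 (Entropy formula).** *For a fixed set $R$ with block counts $s_B$, up to a negligible error,*

$$H(X_R\mid\theta)=\sum_g\Big[\lambda\,\psi_g(|J_g|)+\sum_{B\text{ in stage }g}\big(\lambda\min\{s_B,n_0-1\}+H_g(s_B)\big)\Big].\tag{10}$$

*Proof.* Stages are independent given $\theta$, so fix one and drop its index.

If $|J|\le k$, the $\chi^2$ bound used in Lemma 6 gives $I(\kappa_J;\theta)\le|\mathbb F|^{|J|-k-1/2}\le2^{-L}$. If $|J|\ge k+1$, the expected number of other codewords matching $\kappa_J$ is at most $2^{-L}$. By Jensen's inequality, the chosen index then has entropy at most $2^{-L}$ given $(\kappa_J,\theta)$. In both cases,

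$$\big|H(\kappa_J\mid\theta)-\lambda\psi(|J|)\big|\le2^{-L}.\tag{11}$$

The visible shares determine $\kappa_J$. Given $\kappa_J$ and $\theta$, their entropy is $\lambda\sum_B\min\{s_B,n_0-1\}$.

It remains to compute the entropy of the tree symbols given the shares and $\theta$. Conditioning on all keys bounds it below by $\sum_BH_g(s_B)$. For the upper bound, an exposed block contributes at most $H_g(s_B)$. Any other block contributes at most $s_B\log(K+1)\le H_g(s_B)+Ke^{-L}$, by Lemma 6(1) with $j=0$. ∎

**Lemma 8 (Score accuracy).** *The sample $X$ is valid except with negligible probability, and (8) holds for the mixture target $q$.*

*Proof.* We first show that $X_{R_u\setminus\{i\}}$ is valid except with negligible probability. Condition (V1) follows from Lemma 6(3). By Hoeffding's inequality, we may assume that the density is within $1/(12G)$ of $u$.

Condition (V2) then matters only if $u\le v_{g-1}+1/(12G)$. In that case $\mathbb E|J_g|\le\alpha_gF\le k_g-m$.

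Condition (V3) matters only if $u\ge v_g-1/(12G)$. In that case (6) shows that the expected number of complete blocks is at least $\alpha_gF+8m-1\ge k_g+5m$. The true codeword always matches the exposed keys.

Each count condition thus fails with probability at most $e^{-2m^2/F}\le e^{-L}$. For $X$ itself, (V2) and (V3) always hold.

Next, apply the prediction rule for valid states to all states. We claim that its expected log loss at $X_R$ is at most the increment of (10) from $R$ to $R\cup\{i\}$, up to a negligible error. For the tree symbol this is Lemma 6(2). For the share, the loss is:

- $\lambda$, if $s_B<n_0-1$;
- $\lambda$, if $s_B=n_0-1$ and $|J_g|<k_g$;
- $H(\kappa_B\mid\kappa_{J_g},\theta)$, if $s_B=n_0-1$ and $|J_g|\ge k_g$;
- $0$, if $s_B\ge n_0$.

By (11), each case matches the corresponding increment. Since the true increment is $H(X_i\mid X_R,\theta)$, the expected KL error is negligible.

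Switching to the uniform predictor on invalid states adds a negligible amount. Passing to the mixture with $\star^d$ does not increase the error. At nonempty contexts the expected error is multiplied by $p$, and at the empty context convexity of KL applies. ∎

**Lemma 9 (Cross-block information).** *For the partition $\mathcal C$ into blocks and the law $q_\theta$,*

$$\mathbb E_\theta\int_0^1\Gamma_{\mathcal C}(u)\,du\lesssim G\Lambda .$$

*Proof.* The information $I(X_i;X_j\mid X_R,\theta)$ is the negative of a mixed second difference of (10). For $i$ and $j$ in different blocks, only the terms $\psi_g$ survive.

Up to a negligible error, the information is therefore zero unless three conditions hold: the two blocks lie in the same stage $g$, both have count $n_0-1$, and $|J_g|\in\{k_g-1,k_g\}$. In that case it equals $\lambda/2$. Hence, up to a negligible error,

$$\mathbb E_\theta\Gamma_{\mathcal C}(u)=\frac\lambda2F(F-1)\sum_gf_g'(u)^2\,\Pr\big(\mathrm{Bin}(F-2,f_g(u))\in\{k_g-1,k_g\}\big).$$

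Bound one factor $f_g'$ by (4), and use the other to change variables to $f=f_g(u)$. Since $\int_0^1\Pr(\mathrm{Bin}(F-2,f)=j)\,df=1/(F-1)$, the integral of the right side is at most $C_1\lambda GF\sqrt r$. Finally, $F\sqrt r\lesssim Gm$ and $\lambda\lesssim L$. ∎

### D.4 Shallow samplers rarely produce a valid output

**Lemma 10.** *If $\mathsf R+1\le G(K+1)/2$, the output is valid with probability at most $2e^{-\Lambda}$, averaged over $\theta$.*

*Proof.* Queries containing $\star$ reveal nothing, so we ignore them. Say that a query *opens* stage $g\in[G+1]$ if it satisfies (V1), has density above $v_{g-1}$, and satisfies (V3) for all stages before $g$. Such a query also opens every earlier stage. A valid output opens stage $G+1$.

**Step 1: Revealing $\theta$.** After the queries of a round are chosen, we reveal information in two passes.

*Trees.* A query *touches* $(B,\kappa)$ if it exposes the key $\kappa$ in block $B$. For every pair touched in this round, reveal the next level of $\mathcal T^{B,\kappa}$, if one remains. If a query touching the pair skips that level, call $B$ *lucky* and reveal all its trees. By Lemma 6(5), this pass decides (V1) for every query. It also determines the tree predictions of the queries that satisfy (V1).

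*Codes.* For $g=1,\dots,G$ in order, consider each query that opens $g$ and has $|J_g|\ge k_g$. Perform a *lookup*: reveal the indices and values of all codewords matching its exposed keys. The earlier lookups determine whether a query opens $g$.

These passes decide validity. Indeed, (V2) depends only on counts, and a query satisfying (V1) opens the first stage at which it violates (V3). By (V2), a valid query opens every stage with $|J_g|\ge k_g$. The revealed information therefore determines all answers.

Let $t_g$ be the first round in which stage $g$ is opened. A pair $(B,\kappa)$ of that stage is *old* if it was touched by the end of round $t_g$. Each block has at most $Q$ old keys, and these are fixed before the first lookup in its stage. Call a word in $\mathbb F^F$ *stale* if at least $k_g+2m$ of its entries are old. Call a stage *lucky* if a lookup reveals a stale codeword.

**Step 2: Progress without luck.** Suppose that stage $g$ is not lucky and has fewer than $2m$ lucky blocks. We claim that

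$$t_{g+1}-t_g\ge K+1.\tag{12}$$

Take a query that opens $g+1$ in round $t_{g+1}$. By (V3), it has at least $k_g+4m$ complete blocks whose keys match a revealed codeword. That codeword is not stale, so more than $2m$ of these keys are not old. One of them belongs to a block that is not lucky.

The tree of that key was first touched after round $t_g$. In particular $t_{g+1}>t_g$, and at most $t_{g+1}-t_g-1$ of its levels were revealed before round $t_{g+1}$. The block is complete and regular, so it would skip any newly revealed level. Since the block is not lucky, all $K$ levels had already been revealed. This proves (12).

If the output is valid, then $t_{G+1}-t_1\le\mathsf R<G(K+1)/2$. Hence (12) fails for more than $G/2$ stages. There are then at least $Gm/2$ lucky blocks, or at least $G/4$ lucky stages.

**Step 3: Lucky blocks.** Process the pairs (round, block) one at a time. By Lemma 6(4), each makes its block newly lucky with conditional probability at most $2Qe^{-L}$. There are at most $QGF$ pairs. By (7), the probability of at least $Gm/2$ lucky blocks is at most

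$$(2Q^2GFe^{-L})^{Gm/2}\le e^{-LGm/4}\le e^{-\Lambda}.$$

**Step 4: Lucky stages.** Given the history, each unrevealed codeword is uniform on the words that match no earlier lookup. These words form a fraction at least $1-Q|\mathbb F|^{-k_g}\ge\frac12$ of $\mathbb F^F$.

Consider a lookup on a set $J$ of blocks. If $|J|\ge k_g+m$, it reveals a new codeword with probability at most $2|\mathbb F|^{1/2-m}$. If $k_g\le|J|<k_g+m$, a stale word needs at least $m$ old entries outside $J$. A union bound over codewords and over sets of $m$ blocks then applies. In both cases, the lookup reveals a new stale codeword with probability at most

$$2|\mathbb F|^{1/2}\big(FQ/|\mathbb F|\big)^m\le2^{-Lm}.$$

There are at most $QG$ lookups. By (7), the probability of at least $G/4$ lucky stages is at most $(QG\,2^{-Lm})^{G/4}\le e^{-\Lambda}$. ∎

### D.5 Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* By Lemmas 8–10 and Markov's inequality, each of the following fails with probability at most $1/5$:

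- Assumption 2.1 holds with $\varepsilon_{\rm score}\le\eta$;
- $q_\theta(\text{valid})\ge\frac12$;
- $\int_0^1\Gamma_{\mathcal C}(u)\,du=O(G\Lambda)$ under $q_\theta$;
- $p_{\rm alg}(\text{valid})\le10e^{-\Lambda}$.

Fix a $\theta$ satisfying all four. Since $\Lambda\ge L$, we have $p\le1$ and $\log(20e/p)\le\Lambda/2$.

Let $H_2$ denote binary entropy, so that $H_2(a)\le a\log(e/a)$. Put $a=q(\text{valid})\ge p/2$. Data processing gives

$$\mathrm{KL}(q\|p_{\rm alg})\ge a\log\frac{e^\Lambda}{10}-H_2(a)\ge a\Big(\Lambda-\log\frac{20e}p\Big)\ge\frac{p\Lambda}4=2\varepsilon .$$

Any visible token identifies the mixture component. At a nonempty conditioning set, each pairwise information under $q$ is therefore $p$ times its value under $q_\theta$. At the empty set there is an additional term $H_2(p)$. Lemma 2(b) now gives

$$\begin{aligned}\int_0^T\Gamma_{\rm part}(t)\,dt&\le p\cdot O(G\Lambda)+H_2(p)\,d(d-1)\int_0^1u(1-u)^{d-2}\,du\\&=O(G\varepsilon)+H_2(p).\end{aligned}$$

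Finally, $H_2(p)\le p\Lambda/2=4\varepsilon$. ∎

*Proof of Theorem 2.* Restricting a fixed partition to the masked set satisfies the size and refinement conditions. We take $\varepsilon_{\rm part}=\Gamma_{\rm part}$. Put $G_0=\lfloor\mathcal D/(C_3\varepsilon)\rfloor$.

If $G_0\ge\sqrt r$, use Proposition 2 with $G=G_0$. By (5),

$$G(K+1)\gtrsim\frac{G+\sqrt{rG}}{\sqrt L}\gtrsim\frac\Phi{\sqrt L}.$$

Its depth hypothesis thus holds when $c$ is small.

If $G_0<\sqrt r$, then $\Phi\lesssim r^{3/4}$. The statement is vacuous unless $c\Phi/L\ge1$, which for small $c$ makes $r/L$ large. Proposition 1 then applies, because $GK\gtrsim(r/L)^{3/4}\gtrsim\Phi/L$. Pinsker's inequality gives $\mathrm{KL}(q\|p_{\rm alg})\ge2(0.9)^2>\varepsilon$.

The dimension is $C_2LG_0^3r$ in the first case and at most $r^2$ in the second. In both cases $\log S=O(L)$. ∎
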